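# Sparse + Group-Sparse Dirty Models: A Short Proof of ℓ₂ Consistency without Splitting the Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Lozano (2017) bounded the ℓ₂ error of every local optimum of a sparse + group-sparse dirty model, with no incoherence condition between the two components. Their setting has disjoint groups, a group exponent $a\in[2,\infty]$, a possibly non-convex loss with restricted strong convexity, and suitably chosen tuning parameters. We give a short, self-contained proof in the same setting, and the constant drops from $3$ to $3\sqrt3/2$. The proof never decomposes the estimator or its error. It adds to the true support the groups in which that support is already crowded. On the enlarged set the dirty norm is decomposable up to a factor $1/2$, which is enough for the usual Lasso argument.

## 1. Introduction

A dirty model treats a high-dimensional parameter as a sum $\theta^*=\alpha^*+\beta^*$ of a sparse vector and a group-sparse vector. In multi-task learning, for instance, $\beta^*$ holds the features common to the tasks and $\alpha^*$ holds the remaining ones (Jalali et al., 2010). The two parts are not identifiable, since a sparse vector is also group-sparse. The general analysis of Yang & Ravikumar (2013) imposes an incoherence condition between the components. The main estimation result of Yang & Lozano (2017), their Theorem 1, removes this condition when the goal is to estimate the sum.

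Their proof follows the two components separately. It splits the estimator optimally, and then builds a new splitting of $\theta^*$ that depends on the estimator. A sign-consistency lemma shows that the two resulting error vectors do not cancel, and a further identity controls their supports.

This paper replaces that construction by one index set $V$, which depends only on the support of $\theta^*$, the groups and the penalty. The contributions are as follows.

- We show that the dirty norm is decomposable across $V$ up to a factor $1/2$, and that its restriction to $V$ is bounded by the right multiple of the ℓ₂ norm (Proposition 1). Both facts are read off from the dual unit ball.
- We deduce the error bound under the original hypotheses, with a smaller constant (Theorem 1). The only outside facts used are norm duality and elementary inequalities between ℓ_p norms.

The support recovery results of Yang and Lozano for non-convex *penalties* are a separate matter and are not treated here.

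**Related work.** The passage from decomposability to an error bound is standard (Negahban et al., 2012). The treatment of local optima through a side constraint and a two-regime curvature condition is due to Loh & Wainwright (2015), and we use it as Yang and Lozano do. That a one-sided form of decomposability suffices was shown by Bach (2010) and van de Geer (2014). Elsener & van de Geer (2018) extended this to stationary points, and Ahsen & Vidyasagar (2015) use a related notion called $\gamma$-decomposability.

The closest idea is that of Bach (2010) and Obozinski & Bach (2012). For norms built from submodular functions, they enlarge the support to the smallest *stable* set containing it. For the dirty norm, that set does not give a uniform decomposability constant (Section 3). What we add is the choice of a somewhat larger set, for which the constant is always $1/2$ and the rate is unchanged. We know of no earlier proof of the theorem along these lines.

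Section 2 fixes the setting and Section 3 states the results. The complete proofs are in Appendices A and B.

## 2. Sparse + Group-Sparse Dirty Models: Setup

Let $\mathcal G$ be a partition of $\{1,\dots,p\}$ into groups. For an index set $A$, the vector $x_A$ agrees with $x$ on $A$ and is zero elsewhere. Fix $a\in[2,\infty]$, and let $b=a^*\in[1,2]$ be its conjugate exponent. Write
$$\|x\|_{1,a}=\sum_{G\in\mathcal G}\|x_G\|_a,\qquad \|x\|_{\infty,b}=\max_{G\in\mathcal G}\|x_G\|_b .$$
For positive weights $\lambda=(\lambda_1,\lambda_2)$, the *dirty norm* is
$$\|\theta\|_\lambda=\inf_{\alpha+\beta=\theta}\big\{\lambda_1\|\alpha\|_1+\lambda_2\|\beta\|_{1,a}\big\}.$$

Let $\mathcal L$ be a differentiable, possibly non-convex loss on an open convex subset of $\mathbb R^p$. Given a radius $r>0$ and a second pair of positive weights $\eta$, consider the program
$$\underset{\|\theta\|_\eta\le r}{\text{minimize}}\quad \mathcal L(\theta)+\|\theta\|_\lambda . \tag{1}$$
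A point is *feasible* if it lies in the domain of $\mathcal L$ and satisfies the constraint. A feasible $\widetilde\theta$ is *stationary* if some subgradient $z$ of $\|\cdot\|_\lambda$ at $\widetilde\theta$ satisfies $\langle\nabla\mathcal L(\widetilde\theta)+z,\theta-\widetilde\theta\rangle\ge0$ for all feasible $\theta$.

The loss is assumed to have restricted strong convexity at the target $\theta^*$.

**(RSC)** There are $\kappa_1,\kappa_2>0$ and $\tau_1,\tau_2\ge0$ such that, whenever $\theta^*+\Lambda$ is feasible,
$$\langle\nabla\mathcal L(\theta^*+\Lambda)-\nabla\mathcal L(\theta^*),\Lambda\rangle\ \ge\
\begin{cases}\kappa_1\|\Lambda\|_2^2-\tau_1\|\Lambda\|_\eta^2, & \|\Lambda\|_2\le1,\\[2pt] \kappa_2\|\Lambda\|_2-\tau_2\|\Lambda\|_\eta, & \|\Lambda\|_2>1.\end{cases}$$

## 3. Statistical Guarantees without Splitting the Error

Let $k_G$ be the number of nonzero entries of $\theta^*$ in the group $G$. Call $G$ *crowded* if
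$$2k_G\,\lambda_1^b>\lambda_2^b .$$
Define
$$V=\operatorname{supp}(\theta^*)\ \cup\bigcup_{G\text{ crowded}}G,\qquad \Psi^2=\sum_{G\in\mathcal G}\min\{2\lambda_1^2k_G,\ \lambda_2^2\}.$$

**Proposition 1.** *For every $x\in\mathbb R^p$,*
$$\|x\|_\lambda\ \ge\ \|x_V\|_\lambda+\tfrac12\|x_{V^c}\|_\lambda, \tag{2}$$
$$\|x_V\|_\lambda\ \le\ \Psi\,\|x\|_2 . \tag{3}$$

The error bound follows from these two inequalities. Its hypotheses are the ones used in the proof of Theorem 1 of Yang & Lozano (2017, Appendix B.1).

**Theorem 1.** *In the setting of Section 2, suppose that $\theta^*$ is feasible, that (RSC) holds, and that*
$$\lambda_1\ge4\|\nabla\mathcal L(\theta^*)\|_\infty,\qquad \lambda_2\ge4\|\nabla\mathcal L(\theta^*)\|_{\infty,b}, \tag{4}$$
$$8r\tau_1\eta_i\le\lambda_i,\qquad 4r\tau_2\le\kappa_2,\qquad 5r\lambda_i\le\kappa_2\eta_i\qquad(i=1,2). \tag{5}$$
*Let $\theta^*=\alpha^*+\beta^*$ be any decomposition, where $\alpha^*$ has $s$ nonzero entries and $\beta^*$ has $s_{\mathcal G}$ nonzero groups. Then every local minimum and every stationary point $\widetilde\theta$ of (1) satisfies*
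$$\|\widetilde\theta-\theta^*\|_2\ \le\ \frac{3\Psi}{2\kappa_1}\ \le\ \frac{3\sqrt3}{2\kappa_1}\max\{\lambda_1\sqrt s,\ \lambda_2\sqrt{s_{\mathcal G}}\}.$$

Since $3\sqrt3/2<3$, this implies the bound $\frac3{\kappa_1}\max\{\lambda_1\sqrt s,\lambda_2\sqrt{s_{\mathcal G}}\}$ of Yang and Lozano. The quantity $\Psi$ involves no decomposition of $\theta^*$, so the question of identifiability does not arise.

**Remarks.** The following comments explain the choice of $V$. They are not used in the proofs.

*(i) The support must be enlarged.* Take $p=2$, a single group, $a=\infty$ and $\lambda=(1,1+\epsilon)$ with $0<\epsilon<1/2$. Then
$$\|(1,0)\|_\lambda=\|(0,1)\|_\lambda=1,\qquad\|(1,1)\|_\lambda=1+\epsilon .$$
For $\theta^*=(1,0)$, inequality (2) therefore fails if $V$ is replaced by $\operatorname{supp}(\theta^*)$. No constant larger than $\epsilon$ can stand in place of $1/2$.

*(ii) Other enlargements.* Adding every group that meets the support gives exact decomposability. However, it charges $\lambda_2$ for an isolated coordinate, and so yields only the group Lasso rate.

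In the framework of Obozinski & Bach (2012), the dirty norm corresponds to the set function $F(A)=\sum_G\min\{\lambda_1^b|A\cap G|,\lambda_2^b\}$. The smallest stable set containing the support adds only the groups with $k_G\lambda_1^b\ge\lambda_2^b$. In the example above it adds nothing, so its constant degenerates as $\epsilon\to0$. Halving the threshold avoids both problems.

*(iii) A step of the original proof.* Display (24) of Yang and Lozano splits $\|\cdot\|_{1,a}$ additively across a support set $\bar{\boldsymbol b}$ that need not be a union of groups. In the example above, take $\widetilde\theta=(1,1)$. Their construction gives $\bar\beta=(1,0)$, $\Gamma=(0,1)$ and $\bar{\boldsymbol b}=\{1\}$, and the splitting fails. If $\bar{\boldsymbol b}$ is read as a union of groups instead, the identity $\Gamma_{\boldsymbol b^*}=\Gamma_{\bar{\boldsymbol b}}$ used for their (26) fails. The proof below needs neither step, so their theorem stands.

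## 4. Concluding Remarks

For disjoint groups and $a\ge2$, the ℓ₂ guarantee for dirty models is the ordinary Lasso argument, run on a suitably enlarged support. Under (4) and (5), the noise and the tolerance term of (RSC) each cost a quarter of $\|\widetilde\theta-\theta^*\|_\lambda$. The factor $1/2$ in (2) pays for the part of this cost that lies outside $V$.

# Appendix

## A. Proof of Proposition 1

A vector $u$ lies in the dual unit ball of $\|\cdot\|_\lambda$ exactly when $\langle u,\alpha+\beta\rangle\le\lambda_1\|\alpha\|_1+\lambda_2\|\beta\|_{1,a}$ for all $\alpha,\beta$. By Hölder's inequality and its equality case, this ball is
$$K=\{u:\ \|u\|_\infty\le\lambda_1,\ \ \|u\|_{\infty,b}\le\lambda_2\},\qquad\text{and so}\qquad\|x\|_\lambda=\max_{u\in K}\langle u,x\rangle. \tag{6}$$

Let $u\in K$. A group that is not crowded meets $V$ in exactly $k_G$ coordinates. Hence
$$\|u_{V\cap G}\|_b^b\ \le\ \begin{cases}k_G\lambda_1^b\ \le\ \tfrac12\lambda_2^b, & G\text{ not crowded},\\[2pt] \lambda_2^b\ <\ 2k_G\lambda_1^b, & G\text{ crowded}.\end{cases} \tag{7}$$

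**Proof of (2).** For $u,v\in K$, we claim that $w=u_V+\frac12v_{V^c}$ is in $K$. Clearly $\|w\|_\infty\le\lambda_1$. On a crowded group, $w_G=u_G$. On any other group, (7) and $b\ge1$ give
$$\|w_G\|_b^b\le\tfrac12\lambda_2^b+2^{-b}\lambda_2^b\le\lambda_2^b .$$
This proves the claim. Thus $\|x\|_\lambda\ge\langle w,x\rangle=\langle u,x_V\rangle+\frac12\langle v,x_{V^c}\rangle$, and maximizing over $u$ and $v$ gives (2).

**Proof of (3).** Let $u\in K$. Since $b\le2$, both cases of (7) give
$$\|u_{V\cap G}\|_2^2\le\lambda_1^{2-b}\|u_{V\cap G}\|_b^b\le2\lambda_1^2k_G .$$
Also $\|u_{V\cap G}\|_2\le\|u_G\|_b\le\lambda_2$. Summing over the groups yields $\|u_V\|_2\le\Psi$. Hence $\langle u,x_V\rangle=\langle u_V,x\rangle\le\Psi\|x\|_2$, and (3) follows from (6). ∎

## B. Proof of Theorem 1

Put $\Lambda=\widetilde\theta-\theta^*$ and $D=\langle\nabla\mathcal L(\widetilde\theta)-\nabla\mathcal L(\theta^*),\Lambda\rangle$.

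**The basic inequality.** We have
$$\langle\nabla\mathcal L(\widetilde\theta),\Lambda\rangle\le\|\theta^*\|_\lambda-\|\widetilde\theta\|_\lambda .$$
For a stationary point, take $\theta=\theta^*$ in the definition and apply the subgradient inequality. For a local minimum, compare $\widetilde\theta$ with the feasible point $\widetilde\theta-t\Lambda$, use the convexity of the norm, and let $t\downarrow0$. Condition (4) says that $-4\nabla\mathcal L(\theta^*)\in K$. By (6), therefore,
$$D\ \le\ \tfrac14\|\Lambda\|_\lambda+\|\theta^*\|_\lambda-\|\widetilde\theta\|_\lambda . \tag{8}$$

**Localization.** Comparing weights in (5) gives $8r\tau_1\|\cdot\|_\eta\le\|\cdot\|_\lambda$ and $5r\|\cdot\|_\lambda\le\kappa_2\|\cdot\|_\eta$. Both $\widetilde\theta$ and $\theta^*$ are feasible, so $\|\Lambda\|_\eta\le2r$. Hence
$$\tau_1\|\Lambda\|_\eta^2\le\tfrac14\|\Lambda\|_\lambda,\qquad\tau_2\|\Lambda\|_\eta\le\tfrac12\kappa_2,\qquad\|\Lambda\|_\lambda\le\tfrac25\kappa_2 . \tag{9}$$
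By (8) and the triangle inequality, $D\le\frac54\|\Lambda\|_\lambda\le\frac12\kappa_2$. If $\|\Lambda\|_2>1$, then (RSC) would give $D>\kappa_2-\frac12\kappa_2=\frac12\kappa_2$. So $\|\Lambda\|_2\le1$.

**The error bound.** Since $\theta^*$ is supported on $V$, we have $\widetilde\theta_V=\theta^*+\Lambda_V$ and $\widetilde\theta_{V^c}=\Lambda_{V^c}$. Applying (2) to $\widetilde\theta$ gives
$$\|\theta^*\|_\lambda-\|\widetilde\theta\|_\lambda\le\|\Lambda_V\|_\lambda-\tfrac12\|\Lambda_{V^c}\|_\lambda .$$
Combining this with (RSC), (8), (9), the triangle inequality and (3),
$$\begin{aligned}\kappa_1\|\Lambda\|_2^2&\le D+\tau_1\|\Lambda\|_\eta^2\\&\le\tfrac12\|\Lambda\|_\lambda+\|\Lambda_V\|_\lambda-\tfrac12\|\Lambda_{V^c}\|_\lambda\\&\le\tfrac32\|\Lambda_V\|_\lambda\ \le\ \tfrac32\Psi\|\Lambda\|_2 .\end{aligned}$$
Thus $\|\Lambda\|_2\le3\Psi/(2\kappa_1)$.

Finally, each of the $s_{\mathcal G}$ nonzero groups of $\beta^*$ contributes at most $\lambda_2^2$ to $\Psi^2$. On the other groups $\theta^*=\alpha^*$, so their counts $k_G$ sum to at most $s$. Therefore
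$$\Psi^2\le2\lambda_1^2s+\lambda_2^2s_{\mathcal G}\le3\max\{\lambda_1^2s,\ \lambda_2^2s_{\mathcal G}\},$$
which is the second inequality of the theorem. ∎
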